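\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Sscr}{\mathscr S}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Xscr}{\mathscr X}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\range}{\operatorname{Range}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the Shape and the Size of the Solution Set of a Spectral Estimation Problem \emph{\`a la} Byrnes-Georgiou-Lindquist}
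\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Baggio showed by a degree argument that the parametric spectral estimation problem of Ferrante, Pavon, and Zorzi has a nonempty compact solution set for every bounded and coercive matrix prior. We determine which sets occur when the prior is rational and the number $m$ of channels is unrestricted. Up to smooth semialgebraic isomorphism, they are exactly the nonempty compact unions of connected components of real algebraic sets. All of them, and hence all closed manifolds, occur already in covariance extension by vector ARMA$(1,1)$ models with a prescribed moving-average part. For these models we also prove that the largest possible number of regular solutions is $2^{\Theta(m^2)}$.
\end{abstract}

\section{Introduction}

The subject of this note is the set of all solutions to a multivariate moment problem. In the approach to spectral estimation initiated in \cite{BGL-00,GL-03}, one looks for a spectral density that reproduces the state covariance of a filter bank and reflects a given prior density $\Psi$. Ferrante, Pavon, and Zorzi \cite{FPZ-10} proposed to search among the densities $W^{-1}\Psi W^{-*}$, where $W$ ranges over a finite-dimensional family of normalized outer factors. A special case is covariance extension by vector ARMA models with a prescribed moving-average part, which goes back to Georgiou \cite{Gthesis}. For a single channel, the latter problem has exactly one solution \cite{BLGM-95}.

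For a matrix prior, existence was obtained in \cite{FPZ-10} when $\Psi$ is a scalar density times a constant matrix. Zhu and Baggio \cite{ZB} removed this restriction by showing that the moment map, which is proper, has nonzero degree. They asked whether the solution is unique. Well-posedness was later established for scalar priors \cite{Zhu-18,Zhu-20}. In \cite{Zhu-19}, a different parametrization due to Georgiou \cite{Georgiou-06} was shown numerically not to be injective, and it was reported that no singular Jacobian had been detected for the present one. Related treatments of matrix numerators can be found in \cite{TG-10,CL-22}. We know of no published example of the problem of \cite{FPZ-10} with more than one solution, and of no published description of its solution set for a general matrix prior beyond nonemptiness and compactness.

Here we ask how much more can be true, and we give two answers. The first one (Theorem~\ref{thm_shape}) is a converse to the existence theorem. For a rational prior, the solution set is isomorphic to a nonempty compact union of connected components of a real algebraic set. We prove that \emph{every} such set is isomorphic to the entire solution set of some instance. The instance can be chosen to be a real ARMA$(1,1)$ covariance extension problem, with data arbitrarily close to those of white noise and with $\det\Psi\equiv1$. The number of channels and the conditioning of the prior are allowed to depend on the set.

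A solution set of positive dimension can be destroyed by perturbing the data. The second answer (Theorem~\ref{thm_count}) therefore concerns regular solutions, which survive perturbations. For ARMA$(1,1)$ models with $m$ channels, the largest possible number of them is $2^{\Theta(m^2)}$. The lower bound is attained with real data and real solutions.

Converses of this kind are known for another existence theorem of topological origin, that of Nash equilibria \cite{Datta,BV}, and they are the model for the statement of Theorem~\ref{thm_shape}. Our proofs start from a Riccati-type equation in the spirit of the covariance extension equation of \cite{BL-97,CL-22}. The main observation is that, for a moving-average coefficient with square zero, the Cholesky factor in this equation can be made to evaluate sums of prescribed nonlinear terms exactly. For the lower bound we also use the enumeration of subrepresentations of a quiver in \cite{CB,DSW}.

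Section~\ref{SecProb} recalls the problem and reduces a family of instances to a fixed-point equation. Section~\ref{SecShape} classifies the solution sets, and Section~\ref{SecCount} counts regular solutions. Some remaining questions are collected at the end.

\subsection*{List of symbols}
\begin{itemize}
\item $\Tbb$, the unit circle; $\int$, integration over $\Tbb$ with respect to the normalized Lebesgue measure.
\item $\Hfrak_n$, the real vector space of $n\times n$ Hermitian matrices.
\item $\Sscr_m$, the bounded and coercive $\Hfrak_m$-valued functions on $\Tbb$.
\item $\mathscr T_m$, the $m\times m$ lower triangular matrices with real and positive diagonal entries.
\item $(\cdot)^*$, $(\cdot)^\top$, $\overline{(\cdot)}$, the adjoint, the transpose, and the complex conjugate; $(\cdot)^{-*}$, the adjoint of the inverse.
\item $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, the Euclidean, operator, and Frobenius norms; $e_j$, the $j$th standard basis vector.
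\end{itemize}

\section{The estimation problem and its first-order case}\label{SecProb}

Let $G(z)=(zI-A)^{-1}B$, where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has full column rank, and $(A,B)$ is reachable. Let $\Gamma$ be the operator $\Phi\mapsto\int G\Phi G^*$ on continuous $\Hfrak_m$-valued functions, and put
\[
\Lscr_+^\Gamma:=\{\Lambda\in\range\Gamma:\ G^*\Lambda G>0\text{ on }\Tbb\}.
\]
For $\Lambda\in\Lscr_+^\Gamma$, let $W_\Lambda$ be the stable and minimum phase factor in $G^*\Lambda G=W_\Lambda^*W_\Lambda$, normalized as in \cite{FPZ-10,ZB} by $W_\Lambda(\infty)\in\mathscr T_m$.

\begin{prob}\label{problem}
Given $\Psi\in\Sscr_m$ and a positive definite $\Sigma\in\range\Gamma$, find $\Lambda\in\Lscr_+^\Gamma$ such that
\[
\omega(\Lambda):=\int GW_\Lambda^{-1}\Psi W_\Lambda^{-*}G^*=\Sigma .
\]
\end{prob}

We call $\omega^{-1}(\Sigma)$ the \emph{solution set}. A solution is \emph{regular} if the differential of $\omega$ is invertible there. Two known facts will be needed.
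\begin{enumerate}[(F1)]
\item The solution set is compact \cite[Thm.~11.4.1]{FPZ-10} and nonempty \cite[Thm.~1]{ZB}.
\item Let $\Cscr_+$ consist of the matrices $C\in\Cbb^{m\times n}$ such that $CB\in\mathscr T_m$ and $A_C:=A-B(CB)^{-1}CA$ is Schur stable. It is an open subset of a real vector space. The polynomial map that sends $C$ to the orthogonal projection $\Lambda$ of $C^*C$ onto $\range\Gamma$ is a diffeomorphism from $\Cscr_+$ onto $\Lscr_+^\Gamma$, and $W_\Lambda=zCG$; see \cite[Thm.~A.5.5]{Avventi} and \cite[Thm.~8]{Zhu-18}.
\end{enumerate}

By a \emph{first-order instance} we mean one with
\[
G=\begin{bmatrix}z^{-2}I_m\\ z^{-1}I_m\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}\Sigma_0&\Sigma_1^*\\ \Sigma_1&\Sigma_0\end{bmatrix}>0,
\]
and $\Psi=\Psi_0+\Psi_1z^{-1}+\Psi_1^*z\in\Sscr_m$. By (F2), the parameter $\Lambda$ can then be replaced with the pair $(L,M)$ defined by $W_\Lambda=L^{-1}(I-Mz^{-1})$, where $L\in\mathscr T_m$ and $M$ is Schur stable. The task is to match the lags $\Sigma_0=\E\{y(t)y(t)^*\}$ and $\Sigma_1=\E\{y(t)y(t-1)^*\}$ with the ARMA$(1,1)$ model
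\begin{equation}\label{arma}
y(t)=My(t-1)+Lw(t),
\end{equation}
in which $w$ has the prescribed spectral density $\Psi$.

\begin{lemma}\label{lem_quartic}
A pair $(L,M)$ with $L\in\mathscr T_m$ solves a first-order instance if and only if $M=(\Sigma_1-L\Psi_1L^*)\Sigma_0^{-1}$, this matrix is Schur stable, and
\begin{equation}\label{quartic}
L\left(\Psi_0-\Psi_1L^*\Sigma_0^{-1}L\Psi_1^*\right)L^*=\Sigma_0-\Sigma_1\Sigma_0^{-1}\Sigma_1^*.
\end{equation}
\end{lemma}
\begin{proof}
For stable $M$, the stationary solution of \eqref{arma} satisfies $\E\{w(t)y(t-1)^*\}=\Psi_1L^*$. Put $\Delta:=L\Psi_1L^*$. The lags of $y$ are then the unique solution of
\begin{align}
\Sigma_1&=M\Sigma_0+\Delta,\label{YW1}\\
\Sigma_0&=M\Sigma_0M^*+M\Delta^*+\Delta M^*+L\Psi_0L^*.\label{YW0}
\end{align}
Equation \eqref{YW1} is the formula for $M$. When it holds, the first three terms on the right of \eqref{YW0} add up to $\Sigma_1\Sigma_0^{-1}\Sigma_1^*-\Delta\Sigma_0^{-1}\Delta^*$. So \eqref{YW0} becomes \eqref{quartic}.
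\end{proof}

All our examples are of the following type. Take $F,H\in\Cbb^{m\times k}$ with $F^*H=0$, and $E\in\Hfrak_m$ with $0\le E<I$. Set $R:=FH^*$ and
\begin{equation}\label{data}
\begin{gathered}
\Psi=(I+Rz^{-1})(I+R^*z),\\
\Sigma_0=(I-E)^{-1},\qquad \Sigma_1=E^{1/2}\Sigma_0 .
\end{gathered}
\end{equation}
Since $R^2=0$, we have $\det\Psi\equiv1$ and $\Psi\in\Sscr_m$. Also $\Sigma_0-\Sigma_1\Sigma_0^{-1}\Sigma_1^*=I$, so that $\Sigma>0$. Note that $\Sigma\to I$ as $E\to0$.

For $X\in\Hfrak_k$ with $I+FXF^*>0$, define $L_X\in\mathscr T_m$ and $\Fcal(X)\in\Hfrak_k$ by
\begin{equation}\label{defF}
L_X^*L_X=(I+FXF^*)^{-1},\qquad \Fcal(X):=H^*L_X^*EL_XH .
\end{equation}
Every fixed point of $\Fcal$ is positive semidefinite. We call a fixed point \emph{nondegenerate} if $1$ is not an eigenvalue of the differential $d\Fcal$ there.

\begin{lemma}\label{lem_reduction}
The map $X\mapsto L=L_X$ is a bijection from the fixed points of $\Fcal$ onto the solutions of the instance \eqref{data}. It takes nondegenerate fixed points to regular solutions.
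\end{lemma}
\begin{proof}
Put $X_L:=H^*\left(I-L^*(I-E)L\right)H$. After multiplication by $L^{-1}$ on the left and by $L^{-*}$ on the right, \eqref{quartic} reads
\begin{equation}\label{quartic2}
L^{-1}L^{-*}=I+FX_LF^*,
\end{equation}
that is, $L=L_{X_L}$. On the other hand, $F^*H=0$ gives $L_X^*L_XH=H$, and hence
\begin{equation}\label{XLX}
X_{L_X}=\Fcal(X)
\end{equation}
for every $X$ in the domain of $\Fcal$. Therefore $X\mapsto L_X$ and $L\mapsto X_L$ are mutually inverse bijections between the fixed points of $\Fcal$ and the solutions of \eqref{quartic} in $\mathscr T_m$.

We next show that the stability of $M$ is automatic. A fixed point satisfies $X\ge0$, so $\|L\|\le1$ and $P:=\Sigma_0-LL^*\ge0$. Equation \eqref{YW0} is equivalent to
\[
P=MPM^*+(ML+LR)(ML+LR)^*.
\]
Suppose that $u^*M=\lambda u^*$ with $|\lambda|\ge1$. Then
\[
|(ML+LR)^*u|^2=(1-|\lambda|^2)\,u^*Pu\le0,
\]
and so $u^*L(\lambda I+R)=0$. As $R$ is nilpotent, $u=0$.

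Finally, let $(\delta L,\delta M)$ lie in the kernel of the differential of the moment map at a solution. It satisfies the linearizations of \eqref{YW1} and \eqref{YW0} with $\Sigma$ fixed. Hence $\delta M$ is a linear function of $\delta L$, and $\delta L$ satisfies the linearization of \eqref{quartic2}. Let $\delta X$ be the variation of $X_L$ induced by $\delta L$. The linearization of \eqref{quartic2} says that $\delta L$ is the variation of $L_X$ induced by $\delta X$. By \eqref{XLX}, $\delta X=d\Fcal(\delta X)$. If $X$ is nondegenerate, then $\delta X$, $\delta L$, and $\delta M$ all vanish.
\end{proof}

\section{Shape of the solution set}\label{SecShape}

\subsection{Some facts from real algebraic geometry}

Our general reference is \cite{BCR}. A real algebraic set is the zero set of a real polynomial, and it has finitely many connected components. We call a set \emph{admissible} if it is a nonempty compact union of connected components of a real algebraic set. Equivalently, it is a nonempty, compact, and relatively open subset of a real algebraic set.

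Two sets are \emph{isomorphic} if there is a bijection between them which, together with its inverse, is the restriction of a smooth semialgebraic map defined on an open set. For instance, the correspondence in (F2) is an isomorphism. The following results will be used.
\begin{enumerate}[(R1)]
\item A polynomial that is strictly positive on the unit sphere coincides there with a sum of squares of polynomials. This is a special case of Schm\"udgen's theorem \cite{Sch}.
\item Every closed smooth manifold is diffeomorphic to a compact nonsingular real algebraic set (Nash--Tognoli, \cite[Ch.~14]{BCR}).
\item The common zero set in $\Rbb^s$ of polynomials of degree at most $d$ has at most $d(2d-1)^{s-1}$ connected components \cite{Milnor}.
\end{enumerate}

\subsection{Proof of the classification}

We need three lemmas. The first one gives the necessary condition.

\begin{lemma}\label{lem_necessary}
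If $\Psi\in\Sscr_m$ is rational, then the solution set of Problem~\ref{problem} is isomorphic to an admissible set.
\end{lemma}
\begin{proof}
We use the parameter $C$ of (F2). Write $\Psi=NN^*$ with $N$ rational, proper, and stable. Since
\[
G(zCG)^{-1}=(zI-A_C)^{-1}B(CB)^{-1},
\]
the function $GW_\Lambda^{-1}N$ has a stable realization whose entries are rational in $C$, with powers of $\det CB$ as denominators. Then $\omega$ is obtained by solving a uniquely solvable Lyapunov equation. By Cramer's rule, $\omega=P(C)/d(C)$, where $P$ and $d$ are polynomials in the real and imaginary parts of $C$, and $d$ has no zero in $\Cscr_+$. The solution set is thus the intersection of the algebraic set $\{P=d\,\Sigma\}$ with the open set $\Cscr_+$. It is nonempty and compact by (F1).
\end{proof}

For the converse we take $E=gg^\top$, with $g\in\Rbb^m$ and $|g|<1$. Then $\Fcal(X)$ always has rank at most one. The maps $X\mapsto v=H^*L_X^*g$ and $v\mapsto vv^*$ are mutually inverse bijections between the fixed points of $\Fcal$ and the solutions $v\in\Cbb^k$ of
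\begin{equation}\label{rankone}
v=H^*L_{vv^*}^*\,g .
\end{equation}
The next lemma shows that the right-hand side can be prescribed with great freedom. For $q>0$ and $\ell\in\Cbb$, put
\[
\gamma(q,\ell):=\frac{\overline\ell}{\sqrt{q\,(q+|\ell|^2)}} .
\]

\begin{lemma}\label{lem_vector}
Let $h\in\Rbb^k$ have first entry $1$. For $l=1,\dots,r$, let $Q_l,T_l\in\Rbb^{k\times k}$ and $b_l\in\Rbb^k$. Assume that
\begin{enumerate}[(i)]
\item $Q_l=Q_l^\top\ge0$ and $e_1\in\range Q_1\subseteq\dots\subseteq\range Q_r$;
\item $b_l^\top$ and $T_l$ vanish on $\ker Q_l$, and the first row of $T_l$ is zero.
\end{enumerate}
Then there are $m$ and real $F,H,g$, with $F^\top H=0$ and $|g|$ as small as desired, such that \eqref{rankone} is equivalent to
\begin{equation}\label{program}
v_1=1,\qquad v=h+\sum_{l=1}^r\gamma\left(v^*Q_lv,\;b_l^\top v\right)T_lv .
\end{equation}
\end{lemma}
\begin{proof}
Denote the rows of $F$ and $H$ by $f_j^\top$ and $h_j^\top$, and define
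\[
N_j:=\sum_{i\le j}f_if_i^\top,\quad S_j:=\sum_{i\le j}h_if_i^\top,\quad \tau_j:=1+v^*N_jv,
\]
with $N_0=S_0=0$. Let $y:=Fv$, and let the subscript $[j]$ indicate the first $j$ entries of a vector or the leading $j\times j$ block of a matrix. As $L=L_{vv^*}$ is lower triangular,
\[
L_{[j]}^*L_{[j]}=\left(I+y_{[j]}y_{[j]}^*\right)^{-1}=I-y_{[j]}y_{[j]}^*/\tau_j .
\]
The last row of this identity gives $L_{jj}=\sqrt{\tau_{j-1}/\tau_j}$ and $L_{ji}=-y_j\overline{y_i}/\sqrt{\tau_{j-1}\tau_j}$ for $i<j$. So \eqref{rankone} reads
\begin{equation}\label{rows}
v=\sum_{j=1}^m g_j\left(\sqrt{\frac{\tau_{j-1}}{\tau_j}}\;h_j-\frac{\overline{y_j}\,S_{j-1}v}{\sqrt{\tau_{j-1}\tau_j}}\right).
\end{equation}

Fix a small $\eta>0$. We construct the rows in order, starting with $f_1=0$, $h_1=h/\eta$, and $g_1=\eta$. This row contributes $h$ to \eqref{rows}.

At stage $l$, let $N$ and $S$ be the current values of $N_j$ and $S_j$. By induction, both vanish on $\ker Q_l$, and the first row of $S$ is zero. For a large $\alpha>0$, the matrix $\alpha Q_l-e_1e_1^\top-N$ is positive semidefinite with kernel $\ker Q_l$. Factor it as $\tilde F^\top\tilde F$. The matrix $-(\sqrt\alpha/\eta)T_l-S$ vanishes on $\ker\tilde F$, so it equals $\tilde H^\top\tilde F$ for some real $\tilde H$. Append the rows of $\tilde F$ and $\tilde H$ to $F$ and $H$, with zero entries in $g$. The running sums become
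\[
N=\alpha Q_l-e_1e_1^\top,\qquad S=-(\sqrt\alpha/\eta)\,T_l .
\]
Now append one more row $j$, with $f_j=\sqrt\alpha\,b_l$, $h_j=0$, and $g_j=\eta$. By (i) and (ii), the induction hypothesis holds for the next stage. If $v_1=1$, then $\tau_{j-1}=\alpha\,v^*Q_lv$ and $\tau_j=\tau_{j-1}+\alpha|b_l^\top v|^2$. In that case row $j$ contributes exactly the $l$th term of the sum in \eqref{program}.

After stage $r$, append the blocks $I_k$ to $F$ and $-S^\top$ to $H$, with zero entries in $g$. This makes $H^\top F=S_m=0$. The first entry of the right-hand side of \eqref{rows} equals $1$ for every $v$, because the matrices $T_l$ have zero first row. Hence \eqref{rows} and \eqref{program} are equivalent. Finally, $|g|^2=(r+1)\eta^2$.
\end{proof}

It remains to encode a set in \eqref{program}. The equation will have the form $(1-\lambda)(u-u^\circ)=0$, where $\lambda\le1$ reaches the value $1$ exactly on the given set, and $u^\circ$ is a point of that set.

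\begin{lemma}\label{lem_encode}
For every admissible set $\Xscr$, there are data satisfying the assumptions of Lemma~\ref{lem_vector} such that all the solutions $v\in\Cbb^k$ of \eqref{program} are real and form a set isomorphic to $\Xscr$.
\end{lemma}
\begin{proof}
\emph{Step 1: a convenient model of $\Xscr$.} The inverse stereographic image of a real algebraic set, together with the pole, is again algebraic. We may therefore assume that $\Xscr$ is a compact and relatively open subset of
\[
V=\{x\in\Rbb^s:\ |x|=1,\ P(x)=0\}
\]
for some polynomial $P$. The compact sets $\Xscr$ and $V\setminus\Xscr$ are disjoint. By the Weierstrass theorem, there is a polynomial $t$ with $0<t<1$ on $\Xscr$ and $-1<t<0$ on $V\setminus\Xscr$. The polynomial $4t^2+P^2$ is strictly positive on the sphere. By (R1), it equals $\delta+\sum_i\sigma_i^2$ there, for some $\delta>0$ and some polynomials $\sigma_i$.

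Let $d\ge1$ bound the degrees of $P$, $t^3$, and the $\sigma_i$, and put
\[
u(x):=\left(1,\ x,\ x^{\otimes2},\ \dots,\ x^{\otimes d}\right)\in\Rbb^{k_0}.
\]
Every polynomial of degree at most $d$ is a linear form in $u(x)$, and $|u(x)|^2=d+1$ exactly when $|x|=1$. Hence there are a real matrix $Q\ge\frac{\delta}{d+1}I$ and real vectors $b,c$ such that, on $V$,
\[
u^\top Qu=4t^2,\qquad b^\top u=1-t^2,\qquad c^\top u=2t(1+t^2).
\]
Moreover, within the real hyperplane $u_1=1$, the set $u(V)$ is the common zero set of finitely many real quadratic forms $u^\top P_ju$. Indeed, it suffices to take the relations expressing each monomial as a product of two coordinates of $u$, the relation $P=0$ multiplied by $u_1$, and $|u|^2-(d+1)u_1^2=0$.

\emph{Step 2: selecting real points and components.} Let $v=(u,\zeta)$, with $u\in\Cbb^{k_0}$, $u_1=1$, and $\zeta=(\zeta_1,\dots,\zeta_{k_0},\zeta',\zeta'')$. Consider the equations
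\begin{equation}\label{aux}
\begin{gathered}
\zeta_i=\gamma(|u|^2,u_i),\qquad \zeta'=\sum_i\gamma(|u|^2,u_i)\,u_i,\\
\zeta''=\gamma(u^*Qu,\,b^\top u).
\end{gathered}
\end{equation}
Let $\mathscr P$ be the finite family of Hermitian forms in $v$ that consists of the forms $u^*P_ju$ and of
\begin{align*}
p'&:=\Re\Big(\overline{u_1}\,\zeta'-\sum_i\overline{\zeta_i}\,u_i\Big),\\
p''&:=\Re\left(\overline{\zeta''}\,c^\top u-\overline{u_1}\,b^\top u\right).
\end{align*}
Each of them is given by a real symmetric matrix.

We claim that, under \eqref{aux}, all the forms in $\mathscr P$ vanish if and only if $u\in u(\Xscr)$. First,
\[
p'=\sum_i\frac{2(\Im u_i)^2}{|u|\sqrt{|u|^2+|u_i|^2}},
\]
so $p'=0$ means that $u$ is real. For real $u$, the forms $u^*P_ju$ vanish exactly when $u=u(x)$ with $x\in V$. At such a point, $4t^2+(1-t^2)^2=(1+t^2)^2$ gives
\[
\zeta''=\frac{1-t^2}{2|t|(1+t^2)},\qquad p''=(1-t^2)\left(\frac t{|t|}-1\right).
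\]
Thus $p''=0$ if and only if $x\in\Xscr$, and the claim follows.

\emph{Step 3: the function $\lambda$.} Let $\psi(q):=\gamma(q,1)=q^{-1/2}(q+1)^{-1/2}$. Its logarithm is strictly convex on $(0,\infty)$, hence so is $\psi$. The function $\theta(q):=\psi(q)-3\psi(4q)$ tends to $-\infty$ as $q\to0$, is positive for large $q$, and tends to $0$ as $q\to\infty$. So it attains a positive maximum at some $q_0>0$. Rescale the forms in $\mathscr P$ so that their matrices have norm less than $1$, and define
\begin{align*}
\lambda(v):={}&\frac1{\theta(q_0)}\;\theta\!\left(\frac{q_0|u|^2}{d+1}\right)\\
&-\sum_{p\in\mathscr P}\Big[\psi\big(|v|^2+p(v)\big)+\psi\big(|v|^2-p(v)\big)\\
&\hspace{4.2cm}-2\psi\big(|v|^2\big)\Big].
\end{align*}
The first term is at most $1$, and it equals $1$ when $|u|^2=d+1$. Each bracket is nonnegative and vanishes exactly when $p(v)=0$. Consequently, under \eqref{aux}, $\lambda(v)=1$ if and only if $u\in u(\Xscr)$.

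\emph{Step 4: the equation.} Pick $u^\circ\in u(\Xscr)$ and add to \eqref{aux} the equation
\begin{equation}\label{radial}
u=u^\circ+\lambda(v)\,(u-u_1u^\circ).
\end{equation}
The system \eqref{aux}, \eqref{radial} is of the form \eqref{program} with $h=(u^\circ,0)$, once each constant $1$ is written as $u_1$. To check the assumptions of Lemma~\ref{lem_vector}, list first the terms of \eqref{aux} and the two terms coming from $\theta$. They involve only $u$, and their quadratic forms are positive definite in $u$. The remaining quadratic forms are positive definite in $v$. No term contributes to the first entry.

Equation \eqref{radial} holds if and only if $u=u^\circ$ or $\lambda(v)=1$. The solutions are therefore the points $(u(x),\zeta)$ with $x\in\Xscr$ and $\zeta$ given by \eqref{aux}. They are real, they are smooth semialgebraic functions of $x$, and $x$ is recovered by a linear map.
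\end{proof}

\begin{thm}\label{thm_shape}
For a subset $\Xscr$ of a Euclidean space, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\Xscr$ is isomorphic to the solution set of Problem~\ref{problem} for some number of channels, some filter bank, some rational prior, and some $\Sigma$.
\item $\Xscr$ is isomorphic to a nonempty compact union of connected components of a real algebraic set.
\item For every $\varepsilon>0$, $\Xscr$ is isomorphic to the solution set of a first-order instance, in some number of channels, which has real coefficients, satisfies $\det\Psi\equiv1$ and $\|\Sigma-I\|<\varepsilon$, and has only real solutions.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem_necessary}. Assume (ii). Lemmas~\ref{lem_encode} and~\ref{lem_vector} provide real $F,H,g$, with $|g|$ arbitrarily small, such that the solutions of \eqref{rankone} are real and form a set isomorphic to $\Xscr$. Take the instance \eqref{data} with $E=gg^\top$. By Lemma~\ref{lem_reduction}, its solutions correspond bijectively to those of \eqref{rankone}, through $L=L_{vv^*}$ and $v=H^*L^*g$. These two maps, the formula for $M$ in Lemma~\ref{lem_quartic}, and the correspondence (F2) are smooth and semialgebraic. They also preserve reality.
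\end{proof}

By (R2), we obtain the next corollary.

\begin{cor}
Every nonempty closed smooth manifold, connected or not, is diffeomorphic to the set of all ARMA$(1,1)$ models \eqref{arma} that match some pair of covariance lags for some prescribed moving-average part. In particular, every positive integer is the exact number of solutions of a first-order instance.
\end{cor}

Condition (ii) is a genuine restriction. An even number of half-branches meet at each point of a real algebraic curve \cite[Ch.~9]{BCR}. So the solution set for a rational prior is never homeomorphic to a closed interval. By contrast, every nonempty compact semialgebraic set is homeomorphic to a set of Nash equilibria \cite{BV}.

\section{Number of regular solutions}\label{SecCount}

The instances of the previous section have a matrix $E$ of rank one. To obtain many solutions with few channels, we now let $X$ be a full matrix. For $l\ge1$, put
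\[
\varphi_l(x):=\frac{2l(2l+1)\,x^2}{\big(1+(2l-1)x\big)(1+2lx)} .
\]
Note that $\varphi_l(0)=\varphi_l'(0)=0$, $\varphi_l(1)=1$, and $\varphi_1'(1)=5/6$.

\subsection{A matrix equation and its perturbation}

\begin{lemma}\label{lem_matrix}
Let $T_1,\dots,T_r\in\Rbb^{k\times k}$, $m\ge(2r+1)k$, and $0<\eta<1$. There are real $F,H,E$ as in \eqref{data}, with $\|E\|=\eta^2$, such that
\[
\Fcal(X)=\sum_{l=1}^rT_l\,\varphi_l(X)\,T_l^\top
\]
on the domain $\{X\in\Hfrak_k:\ I+(2r+1)X>0\}$ of $\Fcal$.
\end{lemma}
\begin{proof}
Appending zero rows to $F$ and $H$, and a zero block to $E$, does not change $\Fcal$. So assume $m=(2r+1)k$, and split the rows into $2r+1$ blocks of size $k$. Put $\hat T_l:=\eta^{-1}\sqrt{2l(2l+1)}\,T_l$ and $\hat T_0=\hat T_{r+1}=0$. Take the blocks
\[
F_j=I_k,\qquad H_{2l}=0,\qquad H_{2l-1}=(\hat T_l-\hat T_{l-1})^\top .
\]
Then $F^\top H=0$. Let $P_j$ be the coordinate projection onto the first $j$ blocks, and let $E:=\eta^2\sum_{l=1}^r(P_{2l}-P_{2l-1})$.

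Let $[j]$ now refer to the first $j$ blocks. For $L=L_X$, triangularity and the matrix inversion lemma give
\[
L_{[j]}^*L_{[j]}=I-F_{[j]}X(I+jX)^{-1}F_{[j]}^\top .
\]
For $j=2l-1$ and $j=2l$ we have $H_{[j]}^\top F_{[j]}=\hat T_l$, and so
\[
H^\top L^*P_jLH=H_{[j]}^\top H_{[j]}-\hat T_lX(I+jX)^{-1}\hat T_l^\top .
\]
The first term on the right is the same for these two values of $j$. Subtracting the two identities and summing over $l$ yields the formula.
\end{proof}

\begin{example}
Take $r=1$, $T_1=I_k$, and $\eta^2=2/3$. Then $m=3k$ and
\begin{gather*}
R=3\begin{bmatrix}I&0&-I\\ I&0&-I\\ I&0&-I\end{bmatrix},\\
\Sigma_0=\diag(I,3I,I),\qquad \Sigma_1=\diag(0,\sqrt6\,I,0).
\end{gather*}
The fixed-point equation is $X=6X^2(I+X)^{-1}(I+2X)^{-1}$. Its solutions are the Hermitian matrices with spectrum contained in $\{0,\frac12,1\}$. For $k=1$ there are three of them. When $3$ divides $k$, the solution set contains a flag manifold of real dimension $2m^2/27$, inside a parameter space of dimension $3m^2$.
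\end{example}

In this example every orthogonal projection is a fixed point. We break such a manifold of fixed points into isolated ones by a standard Lyapunov--Schmidt argument. Let $\mathscr G$ be the manifold of orthogonal projections in $\Hfrak_k$ of a given rank.

\begin{lemma}\label{lem_perturb}
Let $T_2,\dots,T_r\in\Rbb^{k\times k}$ satisfy $T_l^\top=\pm T_l$. Suppose that
\[
\Ecal(\Pi):=\sum_{l=2}^r\trace\left(\Pi T_l\Pi T_l^\top\right)
\]
has at least $\nu$ nondegenerate critical points on $\mathscr G$ that are real matrices. Then, for all small $\varepsilon>0$, the map
\[
X\mapsto\varphi_1(X)+\varepsilon\,\Xi(X),\qquad \Xi(X):=\sum_{l=2}^rT_l\varphi_l(X)T_l^\top,
\]
has at least $\nu$ real nondegenerate fixed points close to $\mathscr G$.
\end{lemma}
\begin{proof}
Let $\Pi$ be one of these critical points. Decompose $\Hfrak_k$ orthogonally as $\mathcal N\oplus\mathcal T$, where $\mathcal N$ consists of the matrices commuting with $\Pi$, and $\mathcal T$ is the tangent space of $\mathscr G$ at $\Pi$. Near $\Pi$ we use the coordinates
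\[
X=e^\Omega(\Pi+Y)e^{-\Omega},
\]
where $Y\in\mathcal N$, and $\Omega$ is skew-Hermitian and off-diagonal with respect to $\range\Pi\oplus\ker\Pi$. The matrix $\varphi_1(\Pi+Y)$ belongs to $\mathcal N$. Conjugate the fixed-point equation by $e^{-\Omega}$ and divide its $\mathcal T$-component by $\varepsilon$. For $\varepsilon\ne0$, we obtain the equivalent system
\begin{align}
\varphi_1(\Pi+Y)-\Pi-Y+\varepsilon\left[e^{-\Omega}\Xi(X)e^{\Omega}\right]_{\mathcal N}&=0,\label{normal}\\
\left[e^{-\Omega}\Xi(X)e^{\Omega}\right]_{\mathcal T}&=0.\label{tangent}
\end{align}

Consider this system at $\varepsilon=0$. Then \eqref{normal} does not involve $\Omega$, and it holds at $Y=0$. Its derivative there multiplies the two diagonal blocks of $Y$ by $-1/6$ and $-1$. For $Y=0$ the matrix $X$ is a projection, and $\Xi(X)=\sum_lT_lXT_l^\top$ is half the Euclidean gradient of $\Ecal$, because $T_l^\top=\pm T_l$. So the left-hand side of \eqref{tangent} is half the gradient of $\Ecal$ on $\mathscr G$, conjugated by $e^{-\Omega}$. It vanishes at $\Omega=0$ and has an invertible derivative in $\Omega$ there.

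The Jacobian of \eqref{normal}, \eqref{tangent} at the origin is therefore block triangular and invertible. By the implicit function theorem, for small $\varepsilon$ there is a locally unique solution $(Y,\Omega)$, which tends to zero with $\varepsilon$ and has an invertible Jacobian. It is real, since the system is invariant under complex conjugation. For $\varepsilon>0$, the change of coordinates, the conjugation, and the division by $\varepsilon$ do not affect the invertibility of the Jacobian at a zero. Distinct critical points give distinct fixed points when $\varepsilon$ is small.
\end{proof}

\subsection{Counting the solutions}

The critical points will come from a problem in linear algebra. Given $A_1,\dots,A_4\in\Cbb^{3a\times3a}$, consider the function
\begin{equation}\label{energy}
(\Pi_1,\Pi_2)\mapsto\sum_{i=1}^4\|\Pi_2A_i\Pi_1\|_F^2
\end{equation}
on pairs of orthogonal projections of rank $a$ in $\Cbb^{3a}$. Its zeros correspond to subrepresentations of a representation of the Kronecker quiver with four arrows. The exact formula for their number used below is due to Crawley-Boevey \cite{CB}; see also \cite{DSW}. We estimate it by comparing dimensions of representations, a familiar device for Littlewood--Richardson coefficients \cite{PPY}.

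\begin{lemma}\label{lem_quiver}
For every $a\ge1$ there are $A_1,\dots,A_4$ such that the function \eqref{energy} has at least $(4/3)^{a(a-1)}$ zeros, with a positive definite Hessian at each of them.
\end{lemma}
\begin{proof}
Identify $(\Pi_1,\Pi_2)$ with the point $(\range\Pi_1,\ker\Pi_2)$ of $\mathrm{Gr}(a,3a)\times\mathrm{Gr}(2a,3a)$. Let $\mathcal S$ be the tautological subbundle of the first factor and $\mathcal Q$ the quotient bundle of the second. Both have rank $a$. The matrices $A_i$ define a holomorphic section of $\mathrm{Hom}(\mathcal S,\mathcal Q)^{\oplus4}$, and \eqref{energy} is its squared norm. The rank $4a^2$ of this bundle equals the complex dimension of the base, and sections of this kind span every fiber. By Sard's theorem, some choice of the $A_i$ gives a section transverse to the zero section. The Hessian of \eqref{energy} is then positive definite at each zero, and the number $\nu$ of zeros is the integral of the top Chern class.

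Let $s_\lambda$ denote the Schur polynomials in $a$ variables. By Schubert calculus, $\nu$ is the coefficient of $s_{\rho}(x)s_{\rho}(y)$, with $\rho=(2a,\dots,2a)$, in the Schur expansion of
\[
\prod_{i,j=1}^a(x_i+y_j)^4=\Big(\sum_{\lambda}s_\lambda(x)\,s_{\hat\lambda}(y)\Big)^4 .
\]
Here $\lambda$ runs over the partitions contained in an $a\times a$ square, and $\hat\lambda$ is the conjugate of its complement; see \cite[Ch.~I]{Mac} and \cite[Sec.~3]{DSW}. Products of Schur polynomials have nonnegative Schur coefficients, so any one term of the expansion gives a lower bound.

The partitions $\delta=(a-1,\dots,1,0)$ and $\delta^+=(a,\dots,2,1)$ are exchanged by $\lambda\mapsto\hat\lambda$. With $\pi:=x_1\cdots x_a$, we have
\[
s_\delta=\prod_{i<j}(x_i+x_j),\qquad s_{\delta^+}=\pi s_\delta,\qquad s_\rho=\pi^{2a}.
\]
The term indexed by $(\delta,\delta,\delta^+,\delta^+)$ shows that $\nu\ge\mu^2$, where $\mu$ is the coefficient of $s_\rho$ in $\pi^2s_\delta^4$. Write $s_\delta^2=\sum_\lambda c_\lambda s_\lambda$, with integers $c_\lambda\ge0$. The $s_\lambda$ are orthonormal characters of the unitary group $\mathrm U(a)$, on which $\overline{s_\delta}=\pi^{1-a}s_\delta$. Hence
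\[
\mu=\int_{\mathrm U(a)}|s_\delta|^4=\sum_\lambda c_\lambda^2\ge\sum_\lambda c_\lambda .
\]

Put $d:=a(a-1)/2$. We claim that $s_\lambda(1,\dots,1)\le3^d$ whenever $c_\lambda>0$. This is trivial for $a=1$. For $a\ge2$, Weyl's dimension formula and the arithmetic--geometric mean inequality give
\[
s_\lambda(1,\dots,1)=\prod_{i<j}\left(1+\frac{\lambda_i-\lambda_j}{j-i}\right)\le\Big(1+\frac1d\sum_iw_i\lambda_i\Big)^d,
\]
where $w_i:=\sum_{j\ne i}1/(j-i)$ is decreasing in $i$. If $c_\lambda>0$, then $\lambda$ is dominated by $2\delta$: the partial sums of $\lambda$ are at most those of $2\delta$, and the totals are equal. Summation by parts gives $\sum_iw_i\lambda_i\le2\sum_iw_i\delta_i=2d$, which proves the claim.

Evaluating $s_\delta^2$ at $(1,\dots,1)$, we get $4^d\le3^d\sum_\lambda c_\lambda$. Therefore $\nu\ge\mu^2\ge(4/3)^{2d}$.
\end{proof}

\begin{thm}\label{thm_count}
Consider first-order instances with $m$ channels.
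\begin{enumerate}[(i)]
\item The solution set of every such instance has at most $4\cdot7^{m^2-1}$ connected components.
\item If $a:=\lfloor m/180\rfloor\ge1$, there is such an instance with real coefficients, with $\det\Psi\equiv1$, and with $\Sigma$ arbitrarily close to $I$, that has at least $(4/3)^{a(a-1)}$ real regular solutions.
\end{enumerate}
Consequently, the largest number of regular solutions of a first-order instance is $2^{\Theta(m^2)}$ as $m\to\infty$.
\end{thm}
\begin{proof}
(i) Equation \eqref{quartic} defines a real algebraic set, by polynomials of degree at most $4$, in the $m^2$-dimensional space of lower triangular matrices with real diagonal. By Lemma~\ref{lem_quartic}, the solution set is homeomorphic to a relatively open subset of it. This subset is compact by (F1), so it is a union of connected components. Now apply (R3).

(ii) Take $A_1,\dots,A_4$ from Lemma~\ref{lem_quiver}, and let $k:=12a$. View $\Cbb^k$ as the sum of four copies of $\Cbb^{3a}$, and define $B_l:=Z_l\oplus\overline{Z_l}$ for $l=1,\dots,6$, where
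\begin{gather*}
Z_i=\begin{bmatrix}0&A_i^*\\A_i&0\end{bmatrix}\quad(i=1,\dots,4),\\
Z_5=\diag(I_{3a},-I_{3a}),\qquad Z_6=\sqrt{-1}\,I_{6a}.
\end{gather*}
Then $B_l^*=\pm B_l$. On the manifold $\mathscr G$ of projections of rank $4a$, consider
\begin{align*}
\Ecal_0(\Pi)&:=\sum_{l=1}^4\trace(\Pi B_l\Pi B_l^*)=\sum_{l=1}^4\|\Pi B_l\Pi\|_F^2,\\
\Ecal_1(\Pi)&:=\sum_{l=5}^6\trace(\Pi B_l\Pi B_l^*)=8a-\frac12\sum_{l=5}^6\|[\Pi,B_l]\|_F^2 .
\end{align*}
For each zero $(\Pi_1,\Pi_2)$ of \eqref{energy}, put
\[
\Pi:=\Pi_1\oplus\Pi_2\oplus\overline{\Pi_1}\oplus\overline{\Pi_2}.
\]
This point is a global minimum of $\Ecal_0$ and a global maximum of $\Ecal_1$ on $\mathscr G$, so it is critical for both.

The Hessian of $\Ecal_1$ at $\Pi$ is negative semidefinite. Its kernel consists of the tangent vectors that commute with $B_5$ and $B_6$, that is, of those that are block diagonal with respect to the four summands. These form the tangent space of the submanifold of block diagonal projections $\Pi_1'\oplus\dots\oplus\Pi_4'$ near $\Pi$. On this submanifold,
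\[
\Ecal_0=2\sum_{i=1}^4\left(\|\Pi_2'A_i\Pi_1'\|_F^2+\|\Pi_4'\overline{A_i}\Pi_3'\|_F^2\right),
\]
which has a positive definite Hessian at $\Pi$ by Lemma~\ref{lem_quiver}. Taking a Schur complement, we see that $\Ecal_0+\kappa\Ecal_1$ has a nonsingular Hessian at $\Pi$ for all large $\kappa$. Fix one $\kappa$ that works for all of the finitely many points $\Pi$.

A single unitary change of basis turns every matrix $Z\oplus\overline Z$ into the real matrix
\[
\begin{bmatrix}\Re Z&-\Im Z\\ \Im Z&\Re Z\end{bmatrix}.
\]
In the new basis, the matrices $B_l$ and the critical points $\Pi$ are real. Apply Lemma~\ref{lem_perturb} with $r=7$ and
\[
(T_2,\dots,T_7)=(B_1,\dots,B_4,\sqrt\kappa B_5,\sqrt\kappa B_6).
\]
It gives $\varepsilon>0$ such that $\varphi_1+\varepsilon\Xi$ has at least $(4/3)^{a(a-1)}$ real nondegenerate fixed points close to $\mathscr G$. By Lemma~\ref{lem_matrix}, applied to $I,\sqrt\varepsilon\,T_2,\dots,\sqrt\varepsilon\,T_7$, this map is the map $\Fcal$ of a real instance \eqref{data}, as soon as $m\ge15k=180a$. The norm of $E$ can be taken arbitrarily small. Lemma~\ref{lem_reduction} turns the fixed points into real regular solutions.

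The last assertion follows from (i) and (ii), because regular solutions are isolated.
\end{proof}

The map $\omega$ is smooth in $\Lambda$ and depends linearly and continuously on $\Psi$ in the uniform norm. By the implicit function theorem, the lower bound on the number of regular solutions persists for all data $(\Sigma,\Psi)$ in a neighborhood of the instance in (ii). So it holds on a nonempty open set of problems.

\section{Concluding remarks}

For rational priors and an unrestricted number of channels, the conclusion of \cite{ZB} cannot be sharpened as a statement about the shape of the solution set. The only constraints are nonemptiness, compactness, and the algebraic nature of the equations. In particular, the Jacobian condition in Hadamard's theorem, proposed in \cite{ZB} as a route to well-posedness, fails in general. Any finite number of solutions can occur, and an ARMA$(1,1)$ problem can have $2^{cm^2}$ regular ones for some $c>0$ and all large $m$.

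Several questions are not settled here. We have made no attempt to optimize the constants in Theorem~\ref{thm_count}, and the gap between them is large. Our constructions use many channels and give no control on the conditioning of the prior. It would be interesting to know which admissible sets occur with two channels and long covariance windows, and whether nonrational priors produce further topological types. Finally, the proofs rely on the triangular normalization of $W_\Lambda$, which is part of the problem posed in \cite{FPZ-10}. Other normalizations lead to different problems, for which the same questions can be asked.

\end{document}
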